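# Private LoRA Adapters Starve the Shared Model: Collapse and Repair of Personalized Federated DPO

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized federated DPO (pFedDPO) trains a shared base model together with one private rank-$r$ LoRA adapter per client. The design presumes that the base learns what the clients have in common and the adapters learn the rest. We prove that this division of labor fails when local datasets are small. Consider log-linear policies with $M$ adapted $m\times n$ matrices and almost any dataset with at most $Mr(m-n+r)$ pairs per client. From every LoRA initialization, with any number of clients and local steps, the adapters grow like $\log t$ while the base moves only $O(\log\log t)$. Each limiting policy is a KKT point of a margin problem that contains only the client's own data. On Gaussian data with identical clients, the held-out loss of pFedDPO never falls appreciably below that of the reference policy, although vanilla FedDPO learns the preference. No constant server step size prevents the collapse. Among server step sizes of order $\log^a t$, the threshold is $a=1$, at which the limit is governed by a joint margin problem over all clients.

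## 1 Introduction

Direct Preference Optimization (DPO) (Rafailov et al. 2023) aligns a language model by logistic classification of response pairs. When the pairs belong to many users, each user has few of them and the users disagree. Federation addresses the first difficulty and personalization the second. Jiang and Sarkar (2026) combine the two in pFedDPO, where a base model is trained by FedAvg (McMahan et al. 2017) and every client trains a private LoRA adapter (Hu et al. 2022). Their convergence bound replaces the gradient diversity $\kappa^2$ by a residual diversity $\kappa^2_{\rm eff}$, and their experiments show smaller gradient norms than vanilla FedDPO.

These quantities do not say whether the clients still learn from one another. An adapter that absorbs a client's disagreement with the population may absorb its agreement as well. The question is most pressing when adapters have more parameters than clients have pairs, as in those experiments (147,456 against 120). If the adapters can separate the local data, then the infimum of the loss over the adapters is zero for every base. What the base learns is then decided entirely by the training dynamics.

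We analyze these dynamics from initialization, with no assumption on heterogeneity, no PL condition and no alignment of adapter subspaces. First, pFedDPO drives the training loss to zero and collapses to local training (Theorem 1). The collapse itself produces a smaller gradient norm and a vanishing ratio $\kappa^2_{\rm eff}/\kappa^2$ (Corollary 1). Second, a server step size proportional to $\log(1/\text{loss})$ restores collaboration, and no smaller power of this logarithm does so in general (Theorem 2). Third, the collapse can cost essentially all held-out performance, even with early stopping (Theorem 3).

## 2 Background and Problem Setup

**Federated DPO.** As in the theory of Jiang and Sarkar (2026), the policy is log-linear: $\pi_\theta(\tau)\propto\pi_{\rm ref}(\tau)\exp\langle\theta,\psi(\tau)\rangle$ with $\theta\in\mathbb R^d$. Client $i\in[N]$ holds $p$ pairs, and the two responses in a pair share a prompt. Put $z_{ij}=\beta(\psi(\tau_{ij}^+)-\psi(\tau_{ij}^-))$. The DPO loss of a pair is $l(\langle z_{ij},\theta\rangle)$, where $l(h)=\log(1+e^{-h})$. Unmarked norms are Euclidean or Frobenius.

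**LoRA.** The vector $\theta$ contains $M$ adapted $m\times n$ matrices and any number of other coordinates. An adapter $\phi_i=(B_i,A_i)$ consists of factors $B_{ik}\in\mathbb R^{m\times r}$ and $A_{ik}\in\mathbb R^{r\times n}$ for $k\in[M]$, with $r\le\min(m,n)$. Its shift $\Gamma(\phi_i)\in\mathbb R^d$ equals $sB_{ik}A_{ik}$ on block $k$ and zero elsewhere, where $s>0$ is the LoRA scale. The margins and losses are

$$h_{ij}=\langle z_{ij},\theta+\Gamma(\phi_i)\rangle,\qquad \mathcal L^i=\frac1p\sum_j l(h_{ij}),\qquad \mathcal L=\frac1N\sum_i\mathcal L^i .$$

We write $\mu=\log(1/\mathcal L)$. A *LoRA initialization* has $\theta^0=0$, every $B^0_{ik}=0$, and every $A^0_{ik}$ of rank $r$.

## 3 Collapse and Repair of pFedDPO

**Algorithm.** Round $t$ proceeds as follows.

- Every client starts from $(\theta^t,\phi_i^t)$ and takes $E$ gradient steps of size $\eta$ on both variables. The steps may use the full local loss, or minibatch losses whose average over the round is $\mathcal L^i$.
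- The client keeps its adapter and uploads its base increment $\Delta\theta_i$.
- The server sets $\theta^{t+1}=\theta^t+\frac{\lambda_t}{N}\sum_i\Delta\theta_i$.

We consider server gains

$$\lambda_t=\lambda\,\mu_t^{\,a},\qquad \lambda>0,\quad 0\le a\le1 .$$

The choice $a=0$, $\lambda=1$ is pFedDPO, and removing the adapters from it gives vanilla FedDPO. For $a>0$, each client also reports its loss at the start of the round.

**Convergence Analysis.** Say that a tuple $A=(A_k)_{k\le M}$ *separates* client $i$ if some $B$ gives $\langle z_{ij},\Gamma(B,A)\rangle>0$ for all $j$. We use one of two conditions.

**Assumption 1 (Adapter Separability).**

- **(I)** The initial tuple $A_i^0$ separates client $i$, for each $i$.
- **(U)** Every tuple of rank-$r$ matrices separates every client.

Neither condition restricts how the clients differ. Both hold generically for small local datasets.

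**Proposition 1 (Adapter Capacity).**

1. If $p\le Mr(m-n+r)$, then (U) holds for Lebesgue-almost every dataset.
2. If $p\le Mrm$, then (I) holds for any given initialization and almost every dataset.
3. If $p>Mr(m+n-r)$, there is a nonempty open set of datasets on which $\mathcal L\to0$ forces $\|\theta\|=\Omega(\mu)$.

The six attention projections of DistilGPT-2 have input dimension $n=768$ and output dimension $m=2304$. With $r=8$ and $A$ acting on the input, part 1 covers $p\le74{,}112$. Part 3 shows that no almost-everywhere collapse theorem can cover twice as many pairs.

**Theorem 1 (Collapse).** Fix $N$, $E$, $\lambda$ and any LoRA initialization. Suppose that either

- (U) holds, $a=0$ and $s>0$ is arbitrary; or
- (I) holds, $0\le a<1$ and $s$ is sufficiently large.

Then, for every sufficiently small constant step size $\eta$ and every client $i$, as $t\to\infty$,

$$\mathcal L_t=\Theta\Big(\frac1{t\log t}\Big),\qquad \|\Gamma(\phi_i^t)\|=\Theta(\log t),\qquad \|\theta^t\|=\begin{cases}O(\log\log t),&a=0,\\ O(\log^a t),&a>0.\end{cases}$$

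The bounds on $\theta^t$ are of exact order if the pooled data are linearly separable. The sequence $\phi_i^t/\sqrt{\mu_t}$ is bounded, and each of its limit points is a KKT point of

$$\min_{\phi_i}\ \tfrac12\|\phi_i\|^2\quad\text{s.t.}\quad\langle z_{ij},\Gamma(\phi_i)\rangle\ge1\quad(j\in[p]).\tag{1}$$

***Proof sketch.*** The matrix $AA^\top-B^\top B$ is almost conserved, so $A$ never loses rank. Under (U), the adapters therefore account for at least a fixed fraction $\chi>0$ of the decrease in the loss. The margins have degree one in the base and degree two in the adapters. A weighted Cauchy–Schwarz inequality turns this mismatch into $\|\theta\|=O(\mu^{1-\chi/2})$ when $a=0$, however small $\chi$ is. Since all margins are at least $\mu-O(1)$, the adapters must supply them. A second potential then gives the rates and the limit. Appendix A has the full proof.

Problem (1) contains neither the base nor any other client. It is the margin problem that governs LoRA training alone on a frozen base (Lyu and Li 2020). The theorem applies even when all clients share one preference, and its bound on $\theta$ includes the coordinates that carry no adapter.

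Jiang and Sarkar (2026) propose to isolate the effect of the adapters by computing $\frac1N\sum_i\|\nabla_\theta\mathcal L^i-\nabla_\theta\mathcal L\|^2$ twice at the same base. With the adapters on it is called $\widehat\kappa^2_{\rm eff}$, and with them off it is $\kappa^2$. A collapsing run passes this test.

**Corollary 1 (Diagnostics).** In Theorem 1, let $a=0$ and $N\ge2$, and let the $z_{ij}$ be linearly independent. Then $\widehat\kappa^2_{\rm eff}/\kappa^2\le t^{-2+o(1)}$. The base gradient of pFedDPO has norm $O(1/(t\log t))$, against $\Theta(1/t)$ for vanilla FedDPO.

**Restoring Collaboration.** The behavior changes at $a=1$.

**Theorem 2 (Repair).** Let (U) hold and $a=1$. Fix $N,E,\lambda,s$ and any LoRA initialization. For every sufficiently small $\eta$, we have $\mathcal L_t=\Theta(1/(t\log t))$, so $\lambda_t\sim\lambda\log t$. The sequence $(\theta^t/\mu_t,\ \phi^t/\sqrt{\mu_t})$ is bounded, and every limit point $(\bar\theta,\bar\phi)$ is a KKT point of

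$$\min_{\theta,\phi}\ \frac{\|\theta\|^2}{2\lambda}+\frac1{4N}\sum_i\|\phi_i\|^2\quad\text{s.t.}\quad\langle z_{ij},\theta+\Gamma(\phi_i)\rangle\ge1\quad(\text{all }i,j).\tag{2}$$

Suppose also that the pooled data are linearly separable, and let $\theta^\circ$ be the shortest vector with all $\langle z_{ij},\theta^\circ\rangle\ge1$. Then $\bar\theta\ne0$, and $\|\bar\theta+\Gamma(\bar\phi_i)-\theta^\circ\|=O(\lambda^{-1/2})$ as $\lambda\to\infty$, uniformly over limit points.

After minimizing over factorizations, (2) places a ridge penalty on the base and a nuclear-norm penalty on each shift. It is a low-rank counterpart of the multi-task SVM of Evgeniou and Pontil (2004). The repair leaves local training unchanged, and every client still fits its own pairs even when the clients contradict one another.

## 4 Held-Out Performance

We now give all clients the same preference, the case most favorable to federation. Let $\theta$ be a single $m\times n$ matrix with $m\ge2n$. Let the true preference $\theta^*$ have all $n$ singular values equal to $n^{-1/2}$, so that $\|\theta^*\|=1$. Each pair is an independent copy of

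$$z=\operatorname{sign}\langle X,\theta^*\rangle\,X,$$

where $X$ has independent standard normal entries. For a weight matrix $Y$, define

$$\mathrm{Acc}(Y)=\Pr(\langle z,Y\rangle>0),\qquad \mathcal R(Y)=\mathbb E\,l(\langle z,Y\rangle).$$

The reference policy has $\mathcal R(0)=\log2$. Client $i$ deploys $Y_i^t=\theta^t+\Gamma(\phi_i^t)$.

**Theorem 3 (Cost of Collapse).** Let $p\le r(m-n+r)$. In each statement, $\eta$ is sufficiently small given the sample, and $c,C$ are absolute constants.

1. **Any constant tuning.** Let $a=0$. For all $N,E,\lambda,s$ and every LoRA initialization, almost surely each client has
$$\limsup_{t\to\infty}\mathrm{Acc}(Y_i^t)\le\tfrac12+\tfrac12\sqrt{r/n}.$$
2. **Any stopping time.** Let $\lambda_t=s=1$, let each $A_i^0$ have orthonormal rows, and let $Np\ge mn$. With probability at least $1-CNe^{-cm}$,
$$\inf_{t\ge0}\ \frac1N\sum_i\mathcal R(Y_i^t)\ \ge\ \log2-C\Big(\frac rn+\frac{p^2}{rm}\Big).$$
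3. **The data suffice.** For each $\epsilon\in(0,1)$ there is $C_\epsilon$ such that, if $Np\ge C_\epsilon mn$, the following hold with probability at least $1-\epsilon$. Vanilla FedDPO has $\mathcal R\le\epsilon$ in some round and $\mathrm{Acc}\ge1-\epsilon$ in all late rounds. With $a=1$ and $\lambda$ sufficiently large, every client has $\mathrm{Acc}(Y_i^t)\ge1-\epsilon$ in all late rounds.

**Comparative study.** Fix $r$ and $p$, take $m=2n$ and $N=n^3$, and let $n\to\infty$. The results give the following comparison.

| Method | Training loss | Norm of base | Limiting held-out accuracy |
|---|---|---|---|
| Vanilla FedDPO | $\Theta(1/t)$ | $\Theta(\log t)$ | $1-o(1)$ |
| pFedDPO | $\Theta(1/(t\log t))$ | $\Theta(\log\log t)$ | at most $\frac12+o(1)$ |
| Gain $\lambda\mu_t$, $\lambda$ large | $\Theta(1/(t\log t))$ | $\Theta(\log t)$ | $1-o(1)$ |

## 5 Related Work

Pillutla et al. (2022) and Mishchenko et al. (2023) prove optimization guarantees for partially personalized models. The latter note that making every parameter private eliminates cooperation. In Theorem 1, a small private module has that effect through the dynamics. Bietti et al. (2022) use the ratio of global and local step sizes to interpolate between global and local learning in convex models. With LoRA, no constant ratio prevents the limit (1). Block et al. (2024) show that a shared base can be identified at global minima of a population least-squares objective with task-specific adapters.

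Our analysis builds on the theory of implicit bias (Soudry et al. 2018; Lyu and Li 2020). For sums of homogeneous models, Nacson et al. (2019) show that norm-constrained solutions discard the shallowest component when it is not needed. Kunin et al. (2023) analyze gradient flow on quasi-homogeneous models when the highest-rate parameters, here the base, are needed for separation. They conjecture that such parameters are otherwise discarded. Theorem 1 proves this behavior for a base with LoRA adapters.

The closest result is that of Cai et al. (2025). For the exponential loss, they show that near-homogeneous networks converge in direction to a KKT point of their leading part, with loss rate $1/(t\log t)$ in degree two. Their general theorem assumes that training has already reached a strong separability condition, which they verify for a two-layer residual example. Here that condition would mean that the adapters already dominate the base. Proving that they come to do so, from every initialization and with local steps, is the main content of Theorem 1. To our knowledge, the $\log\log t$ law for the base, the threshold for the server gain and the held-out bounds are also new.

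We borrow the balancedness identity from Du, Hu, and Lee (2018), margin potentials from Lyu and Li (2020), and the weighted norm from Kunin et al. (2023). The first phase of the large-$s$ case is a lazy-training argument (Chizat, Oyallon, and Bach 2019). The mechanism behind Theorem 3(2) is a form of gradient starvation (Pezeshki et al. 2021).

## 6 Conclusion

Private adapters with enough capacity remove client heterogeneity from the base gradient, and they remove the shared signal with it. Training loss, gradient norm and residual diversity all improve while this happens, so none of them certifies collaboration. A server step size that grows like $\log t$ compensates for the difference in degree between base and adapters and keeps the clients coupled.

## Appendix A: Proof of Theorems 1 and 2

### A.1 Setup

Write $x=(\theta,\phi)$ with $\phi=(\phi_1,\dots,\phi_N)$, and use the inner product $\langle\phi,\phi'\rangle=\frac1N\sum_i\langle\phi_i,\phi_i'\rangle$. Put

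$$l_{ij}=l(h_{ij}),\quad q_{ij}=-l'(h_{ij})=1-e^{-l_{ij}},\quad \omega_{ij}=\frac{q_{ij}}{Np\mathcal L},\quad \zeta=\max_{ij}\|z_{ij}\|.$$

The gradient $(g_\theta,g_\phi)$ of $\mu$ is

$$g_\theta=-\frac{\nabla_\theta\mathcal L}{\mathcal L}=\sum_{ij}\omega_{ij}z_{ij},\qquad g_{\phi,i}=-\frac{\nabla_{\phi_i}\mathcal L^i}{\mathcal L}=N\sum_j\omega_{ij}\nabla_{\phi_i}\langle z_{ij},\Gamma(\phi_i)\rangle .$$

Let $\delta_t=\eta E\mathcal L_t$, and let $\Delta$ denote the change over one round. A dot denotes differentiation along the vector field

$$\dot\theta=\lambda_tg_\theta,\qquad\dot\phi=g_\phi,\qquad\dot\mu=\lambda_t\|g_\theta\|^2+\|g_\phi\|^2 .$$

Initially $\mathcal L=\log2$ and $\mu>1/3$. Constants may depend on the data, the initialization and all parameters except $\eta$. From Section A.3 on they may also depend on $\eta$.

**Lemma 1 (Margins).** Suppose $\mathcal L\le\log2$. Then $(1+Np)^{-1}\le\sum\omega_{ij}\le1$, so $\|g_\theta\|\le\zeta$. For a constant $C_0$ depending only on $Np$,

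$$h_{ij}=\mu-\log(Np\,\omega_{ij})-l_{ij}\ \ge\ \mu-C_0,\tag{3}$$

$$H:=\langle g_\theta,\theta\rangle+\tfrac12\langle g_\phi,\phi\rangle\ \in\ [\mu-C_0,\ \mu+C_0].\tag{4}$$

*Proof.* We have $l_{ij}/(1+l_{ij})\le q_{ij}\le l_{ij}\le Np\mathcal L$. Hence $(1+Np\mathcal L)^{-1}\le\sum\omega_{ij}\le1$. The identity $h_{ij}=\log((1-q_{ij})/q_{ij})$ gives (3). Since $\Gamma$ is homogeneous of degree two, $H=\sum\omega_{ij}h_{ij}$. To get (4), insert (3) and use $\mu(1-\sum\omega_{ij})\le Np\,\mu e^{-\mu}$ together with the boundedness of $\omega\log\omega$ on $[0,1]$. ∎

**Lemma 2 (One round).** Fix $\gamma>0$ and $\varepsilon\in(0,1/3]$. For all sufficiently small $\eta$, the following holds for every $T\le\infty$. If $\|g_\phi\|\ge\gamma$ in all rounds $t<T$, then in those rounds

$$(1-\varepsilon)\delta\dot\mu\le\Delta\mu\le\min\{1,2\delta\dot\mu\},\qquad\|\Delta\phi\|\le(1+\varepsilon)\delta\|g_\phi\|,\qquad\|\Delta\theta\|\le2\zeta\lambda_t\delta.\tag{5}$$

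Moreover $\|x\|=O(\mu^2)$, each local step has length $O(\delta\mu^2)$, and, for each fixed $k$,

$$\Delta(x,\mu)=\delta\,(\dot x,\dot\mu)+O(\delta^2\mu^{10}),\qquad\sum_{t<T}\delta_t^2\mu_t^k=O(\eta).\tag{6}$$

The same holds for vanilla FedDPO under the hypothesis $\|g_\theta\|\ge\gamma$.

*Proof.* Let $P=1+\mu+\|x\|$ at the start of a round. The margins are quadratic polynomials with gradients $O(P)$ near $x$, and $|l'|,|l''|\le l$. Within distance $1/P$ of $x$, each $l_{ij}$ therefore changes by a bounded factor. In that ball, minibatch losses have gradient $O(\mathcal LP)$ and Hessian $O(\mathcal LP^2)$, and $\mu$ has Hessian $O(P^2)$.

Suppose $\delta P^3$ is small. Each local step then has length $O(\delta P)$, the local iterates stay in the ball, and each minibatch gradient differs from its value at $x$ by $O(\mathcal L\delta P^3)$. Summing the steps and using $\lambda_t=O(P)$ gives $\Delta x=\delta\dot x+O(\delta^2P^4)$. Taylor's theorem then gives $\Delta\mu=\delta\dot\mu+O(\delta^2P^5)$.

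We show by induction that $\mu_t\ge\mu_0$ and $\|x_t\|\le C_1\mu_t^2$. If this holds in round $t$, then $\delta P^5=O(\eta e^{-\mu}\mu^{10})=O(\eta)$, so the errors above are $O(\eta\delta)$. Since $\|g_\phi\|\ge\gamma$, (5) follows for small $\eta$. In turn, (5) gives $\delta\le2\Delta\mu/\gamma^2$ and $\|\Delta x\|\le C_2\mu\Delta\mu$, where $C_2$ depends only on $\gamma,\zeta,\lambda$. The induction closes with $C_1=\max\{C_2,9\|x_0\|\}$.

Finally, $\sum\delta^2\mu^k=O(\eta)\sum e^{-\mu}\mu^k\Delta\mu=O(\eta)$, because $0\le\Delta\mu\le1$. For vanilla FedDPO, delete $\phi$ throughout and use $\dot\mu\ge\gamma^2$. ∎

We will use (6) as a chain rule. If the first two derivatives of $f(x,\mu)$ are bounded by a power of $\mu$ between consecutive iterates, then $\Delta f=\delta\dot f+O(\delta^2\mu^k)$ for some $k$, and these errors are absolutely summable. Every function differentiated below has this property. In particular, if $\dot f\le0$ in all late rounds, then $f$ is bounded above along the iterates.

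### A.2 The Adapters Never Stall

**Lemma 3.** For sufficiently small $\eta$:

1. Under (U), $\inf_t\|g_\phi\|>0$ for every $a\in[0,1]$.
2. In both cases of Theorem 1, $\inf_t\|g_\phi\|>0$, and there is $\chi>a$ such that $\|g_\phi\|^2\ge\chi\dot\mu$ in all rounds.

*Proof.* Let $A$ separate client $i$, let $w$ be a probability vector, and let $G_k$ be block $k$ of $\sum_jw_jz_{ij}$. The tuple $(G_kA_k^\top)_k$ is nonzero, because its inner product with a separating $B$ is positive. Its norm is therefore bounded below, uniformly in $w$, on any compact set of separating $A$.

Under (U), apply this to the tuples with orthonormal rows. Under (I), apply it to a small closed ball around $A_i^0$. Now use the $B$-component of $g_{\phi,i}$ and the bound $\sum\omega_{ij}\ge(1+Np)^{-1}$. We obtain $\gamma_1,\varrho>0$, independent of $s$ and $\eta$, such that

$$\|g_\phi\|\ge s\gamma_1\tag{7}$$

whenever $\mathcal L\le\log2$ and one of the following holds:

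- (U), and $A_{ik}A_{ik}^\top\succeq\frac12A^0_{ik}A_{ik}^{0\top}$ for all $i,k$;
- (I), and $\|\phi-\phi^0\|\le\varrho$.

*Case (U).* On each block, a local step has the form $B\gets B+D_B$ and $A\gets A+D_A$, where $D_B=\eta sGA^\top$ and $D_A=\eta sB^\top G$ for one matrix $G$. The first-order terms in $AA^\top-B^\top B$ cancel, so this matrix changes by

$$D_AD_A^\top-D_B^\top D_B\succeq-\|D_B\|^2I.$$

Suppose (7) holds before round $T$. By Lemma 2, the squared lengths of all earlier local steps sum to $O(\eta)$. Hence $AA^\top\succeq A^0A^{0\top}-O(\eta)I$ in round $T$, and (7) holds there too. This proves part 1. When $a=0$, part 2 follows with $\chi=s^2\gamma_1^2/(s^2\gamma_1^2+\lambda\zeta^2)$.

*Case (I).* Since $a<1$, we can choose $\varepsilon\in(0,1/3]$ such that

$$\chi:=\frac1{1+\varepsilon}>a,\qquad\frac{(2-a)(1-\varepsilon)^2}{1+\varepsilon}>1 .$$

Put $\gamma^2=3\lambda\zeta^2/\varepsilon$. We prove by induction that

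$$\|g_\phi\|\ge\gamma\mu^{a/2}.\tag{8}$$

This implies $\|g_\phi\|\ge\gamma/2$ and $\|g_\phi\|^2\ge\chi\dot\mu$.

Suppose (8) holds before round $T$. By (5), those rounds satisfy

$$\zeta\|\Delta\theta\|\le\varepsilon\Delta\mu,\qquad\|\Delta\phi\|\le\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac{\Delta\mu}{\|g_\phi\|}.\tag{9}$$

Summing, and using $\Delta\mu\le1$ to compare the second sum with an integral, gives

$$\zeta\|\theta^T\|\le\varepsilon\mu_T,\qquad\|\phi^T\|\le C_3+\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac{2\mu_T^{1-a/2}}{(2-a)\gamma},$$

where $C_3$ is independent of $s$. By (4), in round $T$ we have $\|g_\phi\|\,\|\phi^T\|\ge2((1-\varepsilon)\mu_T-C_0)$. By the choice of $\varepsilon$, there is therefore a level $\mu_*$, independent of $s$, such that (8) holds in round $T$ whenever $\mu_T\ge\mu_*$.

For the rounds with $\mu_T<\mu_*$, take $s$ so large that $s\gamma_1\ge\max\{\gamma\mu_*^{a/2},\,2\mu_*/\varrho\}$, and add (7) to the induction hypothesis. These rounds form an initial segment because $\mu$ increases. By (9), $\|\phi^T-\phi^0\|\le2\mu_*/(s\gamma_1)\le\varrho$. So (7), and with it (8), holds in round $T$. ∎

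In all cases (5) now gives $\Delta\mu\ge c\eta e^{-\mu}$, so $\mu_t\to\infty$.

### A.3 The Base Falls Behind

**Lemma 4.** In both cases of Theorem 1, $\|\theta\|=O(\mu^{1-b})$ with $b=(\chi-a)/2>0$.

*Proof.* Let

$$V=1+\frac{\|\theta\|^2}{\lambda\mu^a}+\frac{\|\phi\|^2}{2}.$$

Since $\dot\mu\ge0$, we have $\dot V\le2H$. By Cauchy–Schwarz and Lemma 3,

$$H^2\le V\Big(\lambda_t\|g_\theta\|^2+\tfrac12\|g_\phi\|^2\Big)\le\Big(1-\frac\chi2\Big)V\dot\mu .$$

In late rounds, $H\ge\mu-C_0\ge1$. Therefore

$$\frac{\dot V}V\le\frac{2H^2}{V(\mu-C_0)}\le(2-\chi)\frac{\dot\mu}{\mu-C_0}.\tag{10}$$

So $\log V-(2-\chi)\log(\mu-C_0)$ is bounded above. Hence $\|\theta\|^2\le\lambda\mu^aV=O(\mu^{2+a-\chi})$. ∎

### A.4 Rates and Limit Points

We treat the two theorems together. Put

$$w_\phi=\frac{\phi}{2\sqrt\mu},\qquad v_\phi=\frac{g_\phi}{\sqrt\mu},\qquad\nu=\frac{\dot\mu}\mu .$$

For Theorem 1, set $w_\theta=v_\theta=0$ and take $b$ from Lemma 4. For Theorem 2, set $w_\theta=\theta/(\sqrt\lambda\,\mu)$, $v_\theta=\sqrt\lambda\,g_\theta$ and $b=1$. Let $w=(w_\theta,w_\phi)$ and $v=(v_\theta,v_\phi)$. In both cases,

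$$\|v\|^2\le\nu,\quad\langle v,w\rangle=1+O(\mu^{-b}),\quad\dot w_\theta=v_\theta-\nu w_\theta,\quad\dot w_\phi=\tfrac12(v_\phi-\nu w_\phi).\tag{11}$$

The second relation follows from (4), together with Lemma 4 in the case of Theorem 1.

**Lemma 5.** The sequence $w_t$ is bounded, $\nu_t=\Theta(1)$, and $\sum_t\delta_t\|v_t-\nu_tw_t\|^2<\infty$.

*Proof.* Let $J=\frac12\|w_\theta\|^2+\|w_\phi\|^2$. By (11), $\dot J=\langle v,w\rangle-\nu\|w\|^2$, and

$$\|v-\nu w\|^2\le\nu-2\nu\langle v,w\rangle+\nu^2\|w\|^2=\nu\big(1-\langle v,w\rangle-\dot J\big).$$

Thus

$$\dot J\le C\mu^{-b}-\|v-\nu w\|^2/\nu .\tag{12}$$

In late rounds, $\frac14\le\langle v,w\rangle^2\le2\nu J$. Hence $\dot J/(1+J)\le8C\mu^{-b}\nu$. This says that $\log(1+J)+(8C/b)\mu^{-b}$ has nonpositive derivative, so $J$ is bounded.

It follows that $\nu\ge1/(8J)$ is bounded below. It is also bounded above, because $\|g_\phi\|=O(\|\phi\|)=O(\sqrt\mu)$ and $\lambda_t=O(\mu)$. By (5),

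$$\Delta\mu=\Theta(\delta\mu).\tag{13}$$

So $\sum\delta\mu^{-b}=O(\sum\mu^{-1-b}\Delta\mu)<\infty$. Multiplying (12) by $\delta$ and summing gives the last claim. ∎

**Rates.** By (13), $\Delta\mu=\Theta(\mu e^{-\mu})$, so $\Delta(e^\mu/\mu)=\Theta(1)$ in late rounds. Therefore $e^{\mu_t}/\mu_t=\Theta(t)$. This gives $\mu_t\sim\log t$ and $\mathcal L_t=\Theta(1/(t\log t))$.

In Theorem 1, (5) and (13) give $\|\Delta\theta\|=O(\mu^{a-1}\Delta\mu)$. The sum is $O(\log\mu)$ if $a=0$ and $O(\mu^a)$ otherwise. If the pooled data are separable, then $\langle\theta^\circ,g_\theta\rangle\ge(1+Np)^{-1}$, and summing $\langle\theta^\circ,\Delta\theta\rangle$ with (6) and (13) gives the matching lower bound.

For the adapters, $\|\Gamma(\phi_i)\|\le s\|\phi_i\|^2/2=O(\mu)$. In Theorem 1, (3) also gives $\zeta\|\Gamma(\phi_i)\|\ge\mu-C_0-\zeta\|\theta\|=(1-o(1))\mu$.

**Limit points.** Suppose $w_{t_k}\to\bar w$. We have $\delta_t\to0$, and $\sum\delta_t=\infty$ by (13). For large $k$, choose a window of consecutive rounds starting at $t_k$ over which $\sum\delta_t\in[1,2]$. By Lemma 5, the sum of $\delta\|v-\nu w\|^2$ over this window tends to zero. By (11) and Cauchy–Schwarz, $w$ moves by $o(1)$ within the window. The window also contains a round with $\|v-\nu w\|=o(1)$. Along a subsequence of those rounds,

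$$w\to\bar w,\qquad v-\nu w\to0,\qquad\omega\to\bar\omega,\qquad\nu\to\bar\nu>0 .$$

Let $(\bar\theta,\bar\phi)$ be the corresponding limit of $(\theta/\mu,\phi/\sqrt\mu)$. In Theorem 1, $\bar\theta=0$. Put $\alpha_{ij}=\bar\omega_{ij}/\bar\nu\ge0$. By (3), $\langle z_{ij},\bar\theta+\Gamma(\bar\phi_i)\rangle\ge1$, with equality whenever $\alpha_{ij}>0$. The relation $v_\phi-\nu w_\phi\to0$ gives

$$\frac{\bar\phi_i}{2N}=\sum_j\alpha_{ij}\nabla_{\phi_i}\langle z_{ij},\Gamma(\bar\phi_i)\rangle .\tag{14}$$

In Theorem 1, these are the KKT conditions of (1) with multipliers $2N\alpha_{ij}$, and the proof is complete. In Theorem 2, the relation $v_\theta-\nu w_\theta\to0$ adds

$$\bar\theta/\lambda=\sum_{ij}\alpha_{ij}z_{ij},\tag{15}$$

which completes the KKT conditions of (2).

**Comparison with the pooled solution.** Pair (15) with $\bar\theta$ and (14) with $\bar\phi_i/2$, and add. Then pair (15) with $\theta^\circ$. This yields

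$$\frac{\|\bar\theta\|^2}\lambda+\frac{\|\bar\phi\|^2}4=\sum_{ij}\alpha_{ij}\le\frac{\langle\bar\theta,\theta^\circ\rangle}\lambda .$$

The left side is positive by feasibility, so $\bar\theta\ne0$. Also $\|\bar\theta\|\le\|\theta^\circ\|$ and $\|\bar\phi\|^2\le\|\theta^\circ\|^2/\lambda$. Hence $\varepsilon_\lambda:=\zeta\max_i\|\Gamma(\bar\phi_i)\|=O(1/\lambda)$, and $\langle z_{ij},\bar\theta\rangle\ge1-\varepsilon_\lambda$ for all pairs.

By its own KKT conditions, $\theta^\circ$ is a nonnegative combination of the $z_{ij}$ with coefficients summing to $\|\theta^\circ\|^2$. So $\langle\bar\theta,\theta^\circ\rangle\ge(1-\varepsilon_\lambda)\|\theta^\circ\|^2$, and therefore $\|\bar\theta-\theta^\circ\|^2\le2\varepsilon_\lambda\|\theta^\circ\|^2$. This proves Theorem 2. ∎

## Appendix B: Proof of Proposition 1 and Corollary 1

*Proof of Proposition 1.* For part 1, fix a client and ignore the non-adapted coordinates. Suppose some rank-$r$ tuple $A$ fails to separate it. By Gordan's alternative, there is a nonzero $w\ge0$ such that $G=\sum_jw_jz_j$ satisfies $G_kA_k^\top=0$ for all $k$. Thus $G$ lies in the cone $\mathcal C$ of tuples whose blocks all have rank at most $n-r$. This cone is an algebraic set of codimension $Mr(m-n+r)$.

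Some $z_j$ then lies in $\mathcal C+\operatorname{span}\{z_{j'}:j'\ne j\}$. Given the other pairs, this is a semialgebraic set of dimension at most $\dim\mathcal C+p-1<Mmn$. It has measure zero, and Fubini's theorem finishes the proof.

For part 2, the map $z\mapsto(z_kA_k^{0\top})_k$ is onto $\mathbb R^{Mmr}$. The images of $p\le Mmr$ generic pairs are linearly independent, and hence linearly separable.

For part 3, put $D=Mr(m+n-r)$. The shifts $\Gamma$ of unit norm form a compact semialgebraic set of dimension $D-1$. So for generic $z_1,\dots,z_D$, none of them is orthogonal to all the $z_j$. Give one client these pairs and $z_{D+1}=-\sum_{j\le D}z_j$, and choose all remaining pairs freely. Every nonzero shift then has a negative margin on one of these pairs. By compactness, this persists under small perturbations of the data. Hence some $h_{ij}\le\zeta\|\theta\|$, and (3) gives $\zeta\|\theta\|\ge\mu-C_0$. ∎

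*Proof of Corollary 1.* We have $\|\nabla_\theta\mathcal L^i\|\le\zeta N\mathcal L=O(1/(t\log t))$. This bounds both the base gradient and $\widehat\kappa_{\rm eff}$.

With the adapters off, the coefficient of $z_{21}$ in $\nabla_\theta\mathcal L^1-\nabla_\theta\mathcal L$ is at least $e^{-\zeta\|\theta\|}/(2Np)$. Linear independence and Theorem 1 give $\kappa^2\ge ce^{-2\zeta\|\theta^t\|}\ge(\log t)^{-O(1)}$.

For vanilla FedDPO on separable data, $\langle\theta^\circ,g_\theta\rangle\ge(1+Np)^{-1}$ whenever $\mathcal L\le\log2$. So Lemma 2 applies in every round, and $\Delta\mu=\Theta(e^{-\mu})$. Thus $\mathcal L_t$ and $\|\nabla\mathcal L_t\|$ are $\Theta(1/t)$. By (3) and (5), also $\|\theta^t\|=\Theta(\log t)$. ∎

## Appendix C: Proof of Theorem 3

### C.1 Any Constant Tuning

The data have a density, so (U) holds almost surely. By Theorem 1, $\|\theta^t\|/\|\Gamma(\phi_i^t)\|\to0$. Every matrix $\Gamma$ of rank at most $r$ satisfies

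$$|\langle\Gamma,\theta^*\rangle|\le\|\Gamma\|_*\|\theta^*\|_{\rm op}\le\sqrt{r/n}\,\|\Gamma\|.\tag{16}$$

Finally, $\mathrm{Acc}(Y)=\frac12+\frac1\pi\arcsin(\langle Y,\theta^*\rangle/\|Y\|)$, and $\arcsin y\le\pi y/2$ on $[0,1]$. ∎

### C.2 Any Stopping Time

Here $c,C$ are absolute constants, while terms written $O(\eta)$ may depend on the sample. Since $\mathcal R\ge0$, we may assume that $r/n+p^2/(rm)\le c_0$ for a small absolute constant $c_0$. Then $p\le c_0m$, and $K:=rm/(200p)$ is large.

**Random matrix estimates.** We use the theorem of Gordon (1988) with Gaussian concentration. Let $\mathbf X$ be a standard Gaussian matrix with $m$ rows, and let $\mathcal S$ be a set of unit vectors with Gaussian width $W$. With probability at least $1-2e^{-u^2/2}$, every $y\in\mathcal S$ satisfies

$$\sqrt{m-1}-W-u\le\|\mathbf Xy\|\le\sqrt m+W+u .$$

Apply this to $[X_{i1},\dots,X_{ip}]$ and the unit tensors $w\otimes y$, whose width is at most $\sqrt p+\sqrt n$. The signs in the $z_{ij}$ can be absorbed into $w$. Apply it also to the $Np\times mn$ matrix of pooled data and the whole sphere. With probability at least $1-CNe^{-cm}$, for all $i$ and all coefficient vectors $w$,

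$$\frac{\sqrt m}{10}\|w\|\le\sigma_{\min}\Big(\sum_jw_jz_{ij}\Big)\le\Big\|\sum_jw_jz_{ij}\Big\|_{\rm op}\le3\sqrt m\,\|w\|,\qquad\Big\|\sum_{ij}w_{ij}z_{ij}\Big\|\le3\sqrt{Np}\,\|w\|.\tag{17}$$

The proof of Lemma 3 gives $A_iA_i^\top\succeq I/2$ in all rounds. Put $Q_i^2=\frac1p\sum_jq_{ij}^2$ and $Q^2=\frac1N\sum_iQ_i^2$. By (17),

$$\|\nabla_\theta\mathcal L\|\le3Q,\qquad\|\nabla_\theta\mathcal L^i\|\le3\sqrt{mn/p}\,Q_i,\qquad\|\nabla_{\phi_i}\mathcal L^i\|^2\ge KQ_i^2 .$$

By (5),

$$\mathcal L_t-\mathcal L_{t+1}\ge\tfrac12\mathcal L_t\Delta\mu\ge\tfrac14\eta EKQ^2.\tag{18}$$

In particular, $\sum_t\eta EQ^2\le4/K$.

**No client's loss becomes large.** Up to errors whose absolute values sum to $O(\eta)$,

$$\Delta\mathcal L^i\le\eta E\big(9\sqrt{mn/p}\,Q_iQ-KQ_i^2\big)\le\eta E\,\frac{81mn}{4pK}\,Q^2 .$$

Summing gives $\mathcal L^i\le1+81mn/(pK^2)\le Cp$, so $l_{ij}\le Cp^2$ in all rounds. If $l_{ij}\le1$, then $l_{ij}\le2q_{ij}$. Otherwise $q_{ij}>1/2$. Hence $\mathcal L\le2Q+Cp^2Q^2$, which implies

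$$\frac1Q\le C\Big(\frac1{\mathcal L}+\frac p{\sqrt{\mathcal L}}\Big).\tag{19}$$

**The base barely moves.** Fix a round $T$. By (6), (18) and (19), for small $\eta$ independent of $T$,

$$\|\theta^T\|\le3\sum_{t<T}\eta EQ+O(\eta)\le\frac CK\int_{\mathcal L_T}^{\log2}\Big(\frac1y+\frac p{\sqrt y}\Big)dy+O(\eta)\le\frac CK\Big(\log\frac{\log2}{\mathcal L_T}+p\Big).$$

Let $\bar h$ be the mean training margin in round $T$. Jensen's inequality gives $l(\bar h)\le\mathcal L_T\le\log2$, so $\bar h\ge0$. Since $l(h)\ge e^{-h}\log2$ for $h\ge0$, we get $\log(\log2/\mathcal L_T)\le\bar h$.

Put $\bar Y=\frac1N\sum_i\|Y_i^T\|$. By (17) and the rank bound on the shifts,

$$\bar h\le3\|\theta^T\|+3\sqrt{\frac{rm}p}\cdot\frac1N\sum_i\|\Gamma(\phi_i^T)\|\le C\sqrt K\,\big(\bar Y+\|\theta^T\|\big).$$

Because $K$ is large, these estimates combine to give $\|\theta^T\|\le C\bar Y/\sqrt K+Cp/K$. Together with (16), this yields

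$$\frac1N\sum_i\langle Y_i^T,\theta^*\rangle\le\rho\bar Y+\frac{Cp}K,\qquad\rho:=C\big(\sqrt{r/n}+K^{-1/2}\big).$$

**Held-out loss.** We have $l(h)=\log2+\log\cosh(h/2)-h/2$ and $\mathbb Ez=\sqrt{2/\pi}\,\theta^*$. Therefore

$$\mathcal R(Y)=\log2+\Psi(\|Y\|)-\frac{\langle Y,\theta^*\rangle}{\sqrt{2\pi}},\qquad\Psi(y)=\mathbb E\log\cosh(y\xi/2),$$

where $\xi$ is standard normal. The function $\Psi$ is convex and satisfies $\Psi(y)\ge c\min\{y^2,y\}$. Since $\rho$ is small,

$$\frac1N\sum_i\mathcal R(Y_i^T)\ge\log2+\Psi(\bar Y)-\rho\bar Y-\frac{Cp}K\ge\log2-C\rho^2-\frac{Cp}K .$$

This is the claimed bound. ∎

### C.3 The Data Suffice

Almost surely, $\theta^*$ separates the pooled data. Halfspaces through the origin have VC dimension $mn$. So if $Np\ge C_\epsilon mn$, then with probability at least $1-\epsilon/2$, every $Y$ with positive margins on all $Np$ pairs has $\mathrm{Acc}(Y)\ge1-\epsilon$ (Shalev-Shwartz and Ben-David 2014). Vanilla FedDPO has such margins in all late rounds, because its loss tends to zero. For $a=1$ and large $\lambda$, so does each $Y_i^t$, by the last statement of Theorem 2.

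It remains to bound the held-out loss of vanilla FedDPO. Put $b=6/\epsilon$. We have $\mathcal R(b\theta^*)\le\mathbb Ee^{-b|\xi|}\le1/b$. By Hoeffding's inequality, $\mathcal L(b\theta^*)\le2/b$ with probability at least $1-\epsilon/4$. By convexity, gradient flow from zero satisfies

$$\tfrac12\|\theta(T)-b\theta^*\|^2+T\mathcal L(\theta(T))\le\tfrac12b^2+T\mathcal L(b\theta^*).$$

At $T=b^3$, this gives $\|\theta(T)\|\le4b$ and $\mathcal L(\theta(T))\le\epsilon/2$.

Symmetrization and contraction give

$$\mathbb E\sup_{\|Y\|\le4b}\big(\mathcal R(Y)-\mathcal L(Y)\big)\le8b\sqrt{mn/(Np)}.$$

The supremum is nonnegative. For large $C_\epsilon$, Markov's inequality makes it at most $\epsilon/4$ with probability at least $1-\epsilon/4$. Finally, by (6), FedDPO converges to gradient flow on $[0,T]$ as $\eta\to0$. ∎

## Appendix D: Deep Homogeneous Policies

Inequality (10) does not depend on linearity. Let $h_{ij}=f_{ij}(\theta+\Gamma(\phi_i))-c_{ij}$, where the $c_{ij}$ are reference margins and each $f_{ij}$ is $C^1$ and positively homogeneous of degree $k\ge1$. This is DPO for a softmax over responses scored by a homogeneous network. Here $\theta^0$ is arbitrary, and the blocks may have different shapes and ranks.

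**Proposition 2.** Consider the gradient flow of pFedDPO with constant gain $\lambda$, and suppose $\mathcal L\to0$. Let $\chi=\|g_\phi\|^2/\dot\mu$ be the adapters' current share of the loss decrease. Then there are $C$ and $t_0$ such that, for $t\ge t_0$,

$$\frac{\|\theta(t)\|^k}{\mu(t)}\le C\exp\Big(-\frac12\int_{t_0}^t\chi\,d\log\mu\Big).$$

If every parameter is adapted and every $A^0_{ik}$ is square and invertible, then $\chi$ is bounded below, so the left side tends to zero.

*Proof.* Once $\mathcal L\le\log2$, Euler's identity and (3) give $H=k\sum\omega_{ij}(h_{ij}+c_{ij})\ge k(\mu-C')$ for some $C'\ge0$. The argument for (10) then gives

$$\frac k2\,d\log V\le\Big(1-\frac\chi2\Big)\,d\log(\mu-C').$$

Integrate, and use $d\log(\mu-C')\ge d\log\mu$.

For the last claim, the flow conserves $AA^\top-B^\top B$, so the singular values of each square factor $A$ stay above some $\sigma>0$. By Jensen's inequality over the clients, $\|g_\phi\|\ge s\sigma\|g_\theta\|$. ∎

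The base's own scores are $O(\|\theta\|^k)$. So either the adapters' share of the learning dies out, in the sense that $\int\chi\,d\log\mu<\infty$, or those scores become negligible against the personalized margins.

## Limitations

Theorems 1–3 concern log-linear policies, full participation and plain gradient steps with a small, data-dependent step size. They do not cover AdamW, weight decay or transformers, and we report no experiments. Proposition 2 is conditional on the loss tending to zero.

Features of low rank can violate (U). For such data we prove collapse only under (I) with a large LoRA scale, and the same restriction applies to gains with $0<a<1$. We identify limit points as KKT points, not as global optima, and other clients may influence which KKT point of (1) is approached.

The gap between $\log\log t$ and $\log t$ opens slowly. Theorem 3(2) holds in every round, but only for the stated scaling. It does not rule out a benefit from much slower adapters combined with early stopping.

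## Ethics Statement

Clients accept a privacy risk when they upload model updates, in the expectation of a better model. Our results identify settings in which they gain almost nothing while every training diagnostic improves. Deployments should compare against local training and vanilla FedDPO on held-out pairs.
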